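# A One-Pass Proof of the Generalization Bound for Fair Decision-Focused Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictors that guide resource allocation are trained on finitely many past instances, and their accuracy and fairness need to carry over to new ones. Wang and Chen (2026) give such a guarantee for fair decision-focused learning (FDFL): with $q$ parameters and $N$ training instances, the minimizer of the scalarized objective has excess risk of order $\sqrt{q/N}$. We give a short, self-contained proof of their theorem under the same assumptions, with explicit constants. The proof shows that replacing the centered loss of one instance by a linear Gaussian function cannot decrease an expected maximum. One induction over the sample then yields both terms of the bound. It needs no covering numbers, chaining, Rademacher symmetrization, or imported comparison or concentration theorem.

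## 1 Introduction

When predictions determine how a scarce resource is shared, a predictor is judged by its accuracy, by how evenly its errors fall across groups, and by the allocations it induces. Wang and Chen (2026) propose FDFL to train against all three criteria. Their main theorem concerns the scalarized version, FDFL-Scal, which minimizes a fixed weighted sum of the three losses. It bounds the excess risk by a *complexity term* of order $\sqrt{q/N}$ and a *confidence term* of order $\sqrt{\log(2/\delta)/N}$.

Two simple calculations locate the difficulty. First, a union bound over an $\varepsilon$-net of the unit ball gives an error of order $\varepsilon+\sqrt{q\log(3/\varepsilon)/N}$ for a bounded Lipschitz loss. This leaves a logarithmic factor, which Wang and Chen remove with Dudley's chaining theorem. Second, the supremum of a linear function $\langle g,\theta\rangle$ over the same ball is just $\|g\|$, so no net is needed. We reduce the Lipschitz case to the linear one, one instance at a time.

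This paper makes two contributions.

1. We prove a one-step inequality that compares the centered loss of an instance directly with a linear Gaussian function (Lemma 1). The loss need not be symmetrized first.
2. We use this inequality to build one supermartingale, whose initial value gives the complexity term and whose increments give the confidence term. This proves Theorem 1 of Wang and Chen in full, with their unspecified constant equal to $\sqrt{\pi/2}$.

Section 2 discusses earlier work, and Section 3 sets up the learning problem. Section 4 states the theorem and compares its proofs. Section 5 concludes. Appendix A contains the entire proof.

## 2 Related Work

Three lines of work are relevant. The first supplies the theorem, and the other two supply the ideas that we adapt.

### 2.1 Generalization in Decision-Focused Learning

Elmachtoub et al. (2025) obtain a $\sqrt{q/N}$ bound for integrated estimation and optimization, using a vector-contraction inequality. Wang and Chen (2026) treat point predictions and add the two prediction losses. They symmetrize, split the Rademacher complexity into three parts, and bound each part through packing numbers and the entropy integral of Dudley (1967). The inequalities of McDiarmid (1989) and Hoeffding (1963) then give the tail bound.

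### 2.2 Contraction Inequalities

Comparison inequalities are a known alternative to chaining. Meir and Zhang (2003) give a short inductive proof of a version of the contraction principle of Ledoux and Talagrand (1991). Vector arguments can be handled by Slepian's inequality, as in Bartlett and Mendelson (2002), or by the elementary vector-contraction inequality of Maurer (2016). Khribch and Chérief-Abdellatif (2026) use convex order to avoid symmetrization in contraction inequalities with centered scalar coefficients.

Maurer's Lemma 7 is the nearest predecessor of our Lemma 1. It replaces a fixed Lipschitz function, multiplied by a random sign, with a random linear function. We take from it the idea of comparing two maximizers and writing their distance as a Gaussian absolute moment. His two maximizers correspond to the two signs. Ours are a random maximizer and an independent copy of it, so no signs are needed. Evaluating a loss at an independent copy of the learned parameter is itself a familiar device in information-theoretic generalization bounds (Xu and Raginsky, 2017).

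### 2.3 Replacement and Martingale Arguments

Exchanging summands for Gaussians one at a time goes back to Lindeberg (1922). Rakhlin et al. (2012) study online learning through potentials that keep the observed past and simulate the future by a "random playout". Our supermartingale has this form, and we bound its tail by the exponential-moment method of Hoeffding (1963) and Azuma (1967).

## 3 Problem Formulation

We use the model and notation of Wang and Chen (2026). An allocation instance $z=(X,\mathbf a,\mathbf r,D_{\mathcal S})$ lists the stakeholders' features, group labels and true impacts, together with the data defining a feasible set $\mathcal S$. A parameter $\theta\in\Theta\subset\mathbb R^q$ gives the prediction $\hat{\mathbf r}=f_\theta(X)$. The decision oracle returns an allocation $\mathbf d_z^*(\hat{\mathbf r})$ that maximizes a fairness measure $W(\cdot\,;\hat{\mathbf r})$ over $\mathcal S$.

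Each instance contributes the mean squared prediction error $\ell^{\rm pred}(\theta;z)$, the disparity $\ell^{\rm fair}(\theta;z)$ of that error across groups, and the decision regret

$$
\ell^{\rm reg}(\theta;z)=W\big(\mathbf d_z^*(\mathbf r);\mathbf r\big)-W\big(\mathbf d_z^*(f_\theta(X));\mathbf r\big).
$$

For fixed weights $\lambda,\mu\ge0$, the composite loss is

$$
\ell=\ell^{\rm reg}+\lambda\,\ell^{\rm fair}+\mu\,\ell^{\rm pred}.
$$

We omit the superscript "full" that Wang and Chen attach to composite quantities. As usual, losses are measurable in $z$.

Let $z_1,\dots,z_N$ be independent draws from a population $\mathcal P$, and put

$$
v(\theta)=\mathbb E_{z\sim\mathcal P}\,\ell(\theta;z),\qquad
\hat v(\theta)=\frac1N\sum_{s=1}^N\ell(\theta;z_s).
$$

Fix a minimizer $\theta^*$ of $v$ over $\Theta$, and let $\hat\theta$ be any minimizer of $\hat v$. The *excess risk* is $R(\theta)=v(\theta)-v(\theta^*)$.

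## 4 Generalization Theory

The assumptions are those of Wang and Chen. Each inequality is required for all instances and all parameters in $\Theta$, and the Lipschitz constants are positive.

**Assumption 1 (Parameter space).** The set $\Theta$ is compact and lies in a Euclidean ball with center $\theta_0\in\mathbb R^q$ and radius $E_\Theta$.

**Assumption 2 (Bounded losses).** We have $|\ell^{\rm reg}|\le B_{\rm reg}$, $|\ell^{\rm fair}|\le B_F$ and $|\ell^{\rm pred}|\le B_L$.

**Assumption 3 (Lipschitz decisions).** The function $W(\cdot\,;\mathbf r)$ is $L_W$-Lipschitz on a convex set containing the allocations the oracle can return. The map $\theta\mapsto\mathbf d_z^*(f_\theta(X))$ is $L_{\rm or}$-Lipschitz.

**Assumption 4 (Lipschitz prediction losses).** The functions $\ell^{\rm fair}(\cdot\,;z)$ and $\ell^{\rm pred}(\cdot\,;z)$ are Lipschitz with constants $L_F$ and $L_L$.

Their Assumption 4 also asks that the predictor be Lipschitz, which is not needed here. Write

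$$
L=L_WL_{\rm or}+\lambda L_F+\mu L_L,\qquad B=B_{\rm reg}+\lambda B_F+\mu B_L .
$$

**Theorem 1 (Generalization of FDFL-Scal).** *Suppose Assumptions 1–4 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every empirical minimizer $\hat\theta$ satisfies*

$$
R(\hat\theta)\le\sqrt{2\pi}\,L\,E_\Theta\sqrt{\frac qN}+2B\sqrt{\frac{2\log(1/\delta)}{N}}. \tag{1}
$$

The bound of Wang and Chen is $2C_{\rm abs}LE_\Theta\sqrt{q/N}+2B\sqrt{2\log(2/\delta)/N}$. It follows from (1) with $C_{\rm abs}=\sqrt{\pi/2}$. Theorem 1 is proved in Appendix A.

The original proof is not the shortest that existing tools allow. The shortest such route we know is to symmetrize, apply Maurer (2016, Theorem 3) with the feature map $\theta\mapsto L\theta$, and finish with McDiarmid's inequality. That route can also deliver the constants in (1), so our contribution is the argument rather than the inequality. The table lists what each proof requires.

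| Task | Wang and Chen | Contraction route | This paper |
|---|---|---|---|
| Introduce random signs | Symmetrization | Symmetrization | Not needed |
| Control the supremum | Packing bound, Dudley's theorem, entropy integral | One-step lemma and an induction over the sample | One-step lemma |
| Obtain the tail bound | McDiarmid's and Hoeffding's inequalities, union bound | McDiarmid's inequality (Hoeffding's lemma and a second induction) | Hoeffding's lemma and one induction |

Written out in full, the contraction route passes over the sample three times: to insert signs, to replace them, and to prove concentration. Our one-step lemma applies to the instance itself, so it can be used inside the concentration step, and the first two passes disappear.

## 5 Conclusion and Discussion

The generalization bound for FDFL-Scal follows from one Gaussian replacement inequality and one induction. The argument uses only that the composite loss is bounded and Lipschitz on a compact parameter set.

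The theorem keeps its original scope. The weights are fixed in advance, the guarantee concerns exact empirical minimizers, and the assumptions must be checked for each allocation model. Whether a similar argument applies to the dynamic gradient combinations in FDFL is a question for future work.

## References

- Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* 19, 357–367.
- Bartlett, P. L., and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research* 3, 463–482.
- Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis* 1, 290–330.
- Elmachtoub, A. N., Lam, H., Lan, H., and Zhang, H. (2025). Dissecting the impact of model misspecification in data-driven optimization. *AISTATS*, 1594–1602.
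- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.
- Khribch, E. M., and Chérief-Abdellatif, B.-E. (2026). Convex order under a tail envelope. arXiv:2612.04017.
- Ledoux, M., and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift* 15, 211–225.
- Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.
- McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*, 148–188.
- Meir, R., and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research* 4, 839–860.
- Rakhlin, A., Shamir, O., and Sridharan, K. (2012). Relax and localize: from value to algorithms. arXiv:1204.0870.
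- Wang, Y., and Chen, V. X. (2026). End-to-end fairness optimization with fair decision-focused learning. arXiv:2607.29441.
- Xu, A., and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *Advances in Neural Information Processing Systems* 30.

## A Proof of Generalization Bound

The first term of $\ell^{\rm reg}$ does not involve $\theta$. The second composes an $L_W$-Lipschitz map with an $L_{\rm or}$-Lipschitz map. Adding the three losses therefore gives

$$
|\ell(\theta;z)|\le B,\qquad |\ell(\theta;z)-\ell(\theta';z)|\le L\|\theta-\theta'\|. \tag{2}
$$

In particular, $v$ and $\hat v$ are continuous and attain their minima on $\Theta$. We may assume $B>0$, since otherwise $R\equiv0$. Define

$$
Y(\theta;z)=R(\theta)-\big[\ell(\theta;z)-\ell(\theta^*;z)\big].
$$

For each fixed $\theta$, this has mean zero when $z\sim\mathcal P$, and changing $z$ changes it by at most $4B$.

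### A.1 Supporting Lemmas

**Lemma 1 (Gaussian replacement).** *Let $T\subseteq\Theta$ be finite and nonempty, let $z\sim\mathcal P$, and let $g\sim\mathcal N(0,2\pi L^2I_q)$. For every function $A:T\to\mathbb R$,*

$$
\mathbb E\max_{\theta\in T}\big[A(\theta)+Y(\theta;z)\big]\le\mathbb E\max_{\theta\in T}\big[A(\theta)+\langle g,\theta\rangle\big]. \tag{3}
$$

*Proof.* Let $\tau=\tau(z)$ attain the maximum on the left, with ties broken by a fixed ordering of $T$. Let $\tau'$ have the same law as $\tau$, with $z,\tau',g$ independent. Independence gives $\mathbb E\,Y(\tau';z)=0$, and equality of laws gives $\mathbb ER(\tau)=\mathbb ER(\tau')$. Hence, by (2),

$$
\mathbb E\,Y(\tau;z)=\mathbb E\big[Y(\tau;z)-Y(\tau';z)\big]=\mathbb E\big[\ell(\tau';z)-\ell(\tau;z)\big]\le L\,\mathbb E\|\tau-\tau'\|.
$$

Now let $\rho$ be whichever of $\tau,\tau'$ has the larger inner product with $g$, taking $\tau$ in a tie. Given distinct values of $\tau$ and $\tau'$, each is chosen with probability $1/2$, by symmetry of $g$. So $\mathbb EA(\rho)=\tfrac12\mathbb E[A(\tau)+A(\tau')]=\mathbb EA(\tau)$.

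A standard normal variable has mean absolute value $\sqrt{2/\pi}$, so $\mathbb E|\langle g,x\rangle|=2L\|x\|$ for every fixed $x$. Thus

$$
\mathbb E\langle g,\rho\rangle=\tfrac12\,\mathbb E\langle g,\tau+\tau'\rangle+\tfrac12\,\mathbb E|\langle g,\tau-\tau'\rangle|=L\,\mathbb E\|\tau-\tau'\|.
$$

Therefore $\mathbb E[A(\tau)+Y(\tau;z)]\le\mathbb E[A(\rho)+\langle g,\rho\rangle]$, which implies (3) because $\rho\in T$. $\square$

The second lemma is classical, and we include its usual proof.

**Lemma 2 (Hoeffding, 1963).** *If a random variable $U$ takes values in an interval of length $c$, then $\mathbb Ee^{tU}\le\exp(t\,\mathbb EU+t^2c^2/8)$ for all $t>0$.*

*Proof.* The function $\psi(t)=\log\mathbb Ee^{tU}$ has $\psi(0)=0$ and $\psi'(0)=\mathbb EU$. Its second derivative is the variance of $U$ under the probability measure with density $e^{tU-\psi(t)}$. This variance is at most $c^2/4$, since $U$ is within $c/2$ of the midpoint of the interval. Taylor's theorem gives the claim. $\square$

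### A.2 Proof of Theorem 1

Put $S(\theta)=\sum_{s=1}^NY(\theta;z_s)$. Since $\hat v(\hat\theta)\le\hat v(\theta^*)$, every empirical minimizer satisfies

$$
N R(\hat\theta)\le S(\hat\theta)\le\sup_{\Theta}S. \tag{4}
$$

Fix a finite nonempty set $T\subseteq\Theta$. Let $g_1,\dots,g_N$ be independent copies of $g$, independent of the sample. For $k=0,\dots,N$, define

$$
V_k=\mathbb E_{g}\max_{\theta\in T}\Big[\sum_{s\le k}Y(\theta;z_s)+\sum_{s>k}\langle g_s,\theta\rangle\Big],
$$

where $\mathbb E_g$ averages over the Gaussian vectors only. Then $V_k$ is a bounded function of $z_1,\dots,z_k$, and $V_N=\max_TS$.

**Initial value.** The vector $G=\sum_sg_s$ has mean zero and $\mathbb E\|G\|^2=2\pi L^2qN$. By the Cauchy–Schwarz inequality,

$$
V_0=\mathbb E\max_{\theta\in T}\langle G,\theta-\theta_0\rangle\le E_\Theta\,\mathbb E\|G\|\le LE_\Theta\sqrt{2\pi qN}=:b .
$$

**Induction.** Fix $k\ge1$ and $z_1,\dots,z_{k-1}$. For each value of $g_{k+1},\dots,g_N$, apply Lemma 1 with

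$$
A(\theta)=\sum_{s<k}Y(\theta;z_s)+\sum_{s>k}\langle g_s,\theta\rangle .
$$

Averaging over these Gaussian vectors gives $\mathbb E_{z_k}V_k\le V_{k-1}$. Changing $z_k$ moves every $Y(\theta;z_k)$ by at most $4B$, so it moves $V_k$ by at most $4B$. Lemma 2 now gives, for $t>0$,

$$
\mathbb E_{z_k}e^{tV_k}\le e^{tV_{k-1}+2t^2B^2}.
$$

Iterating over $k$ yields $\mathbb Ee^{tV_N}\le e^{tb+2Nt^2B^2}$. Take $u=2B\sqrt{2N\log(1/\delta)}$ and $t=u/(4NB^2)$. By Markov's inequality,

$$
\Pr\Big[\max_TS>b+u\Big]\le e^{-tu+2Nt^2B^2}=e^{-u^2/(8NB^2)}=\delta. \tag{5}
$$

**Passage to $\Theta$.** The threshold $b+u$ does not depend on $T$. Let $T$ run through an increasing sequence of finite sets whose union is dense in $\Theta$. Since $S$ is continuous, the events in (5) increase to $\{\sup_\Theta S>b+u\}$, which therefore has probability at most $\delta$. Outside this event, (4) gives $R(\hat\theta)\le(b+u)/N$, which is (1). $\square$
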